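# A vote among pseudosamples recovers identifiable sums of complex exponentials, with constants independent of their number

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex measure with an unknown number $p$ of atoms in the unit disc is to be recovered from $n$ moments. The errors have a known size and are otherwise arbitrary. A variant of Barone's pseudosample procedure is studied: add Gaussian noise to the data, interpolate by $n/2$ exponentials, repeat $O(\log n)$ times, and keep the nodes on which most repetitions agree.

Let $\omega_j$ be the uncertainty that $m\le n$ moments leave on the $j$-th node when $p$ is known, and let $\lambda_j$ be an explicit loss factor. Suppose that the numbers $\lambda_j\omega_j$ are small compared with $1/n$ and, in a summed sense, with the distances between the nodes. It is proved that, with high probability, the procedure returns exactly $p$ nodes, with errors at most $C\lambda_j\omega_j$ for an absolute constant $C$. The factor $\lambda_j$ is bounded if $m/n$ stays away from $1$ and the node is damped at a rate $O(1/n)$. It never exceeds $8n^3$. No constant depends on $p$, on the sizes of the clusters or on the weights. The proof rests on a non-asymptotic pointwise bound for the condensed density of the Padé poles.

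*Key words and phrases:* complex moments; Padé approximants; condensed density; identifiability; model order; $L^2$ extension

## Introduction

Let $n=2N$, and let
$$S=\sum_{j=1}^p c_j\delta_{\xi_j},\qquad c_j\ne0,\quad |\xi_j|\le1+1/n,\quad 1\le p\le N,$$
have distinct nodes $\xi_j$ and moments $s_k=\sum_jc_j\xi_j^k$. The data are $a_k=s_k+e_k$ for $0\le k<n$, and the unknowns are $p$, the $\xi_j$ and the $c_j$. About the errors we only know a number $\varepsilon>0$ such that
$$\max_{|x|=1}\Big|\sum_{k<n}e_kx^k\Big|\le n\varepsilon .\tag{1}$$
This holds if the maximum, or just the mean, of the $|e_k|$ is at most $\varepsilon$. For white Gaussian noise of variance $\sigma^2$ it holds with probability at least $1-1/n$ when $\varepsilon=C\sigma\sqrt{(\log n)/n}$.

Almost every $b\in\mathbb C^n$ is the moment vector of a unique measure with $N$ atoms. Its nodes, the Padé poles, are the zeros of
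$$Q(z)=\det(zU_0-U_1),\qquad U_0=[b_{i+l}]_{i,l<N},\quad U_1=[b_{i+l+1}]_{i,l<N},$$
that is, the generalized eigenvalues of a Hankel pencil. At least $N-p$ of them are spurious.

Barone [2] proposed to add artificial noise to the data many times and to interpolate each of these *pseudosamples*. The average of the interpolating measures is his $\mathsf P$-transform, and $p$ is estimated by counting the clusters of poles to which most pseudosamples contribute. He called $S$ identifiable when the condensed density of the poles has separate peaks at the nodes, and he described identifiability under noise as an open problem. His approximation theorems concern the limit $\sigma\to0$ at fixed $n$. The procedure itself is supported by experiments [2, 3].

We show that a version of this procedure succeeds when the data determine the nodes, in the following sense. Fix an even $m$ with $2p\le m\le n$, and put
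$$\omega_j=\sup_{S'}\ \operatorname{dist}(\xi_j,\operatorname{supp}S').$$
Here $S'$ ranges over the measures with at most $p$ atoms in $\mathbb C$ whose moments satisfy $|s'_k-s_k|\le\varepsilon$ for $k<m$. The first $m$ moments of $S$ are admissible data for every such $S'$. Hence no method that reads $m$ moments with errors of size $\varepsilon$ can guarantee an accuracy better than $\omega_j/2$ for this node, even if it is told $p$. Put also
$$\lambda(z)=\Big(\frac n{n-m+1}+n(1-|z|)_+\Big)^3,\qquad \lambda_j=\lambda(\xi_j),$$
$$\Theta(r_1,\dots,r_p)=\max_j\Big(nr_j+\sum_{i\ne j}\frac{r_i}{|\xi_i-\xi_j|}\Big).$$

The main result (Theorem 6) is the following.

> There are absolute constants $\theta,C>0$ with this property. If $\Theta(\lambda_1\omega_1,\dots,\lambda_p\omega_p)\le\theta$ and the errors satisfy (1), then, with probability at least $1-Cne^{-R/25}$, a vote among $R$ pseudosamples returns exactly $p$ points, and $|\hat\xi_j-\xi_j|\le C\lambda_j\omega_j$ for all $j$.

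The vote uses only the data and $\varepsilon$. For undamped exponentials and $m\le0.99\,n$ it is therefore as accurate, node by node and up to an absolute constant, as any method that knows $p$ and reads $m$ moments. The number $p$ may be as large as $m/2$, and the clusters may have any size and shape.

The result has the following limits.

- The factor $\lambda_j$ grows, up to $8n^3$, for strongly damped nodes or when $m$ approaches $n$. In a large cluster, $m$ moments may leave much more uncertainty than $n$ moments do.
- The condition on $\Theta$ is stronger, by a factor of at most $p$, than asking each error bar to be small compared with $1/n$ and with the distance to the nearest node.
- The competitors $S'$ have complex nodes. Nothing is claimed against methods that know the damping.
- The weights are estimated too, but their bound is not claimed to be optimal for every $S$. Arithmetic is assumed exact.

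The study of optimal recovery below the Rayleigh limit goes back to Donoho [10]. Batenkov, Goldman and Yomdin [5] found the min-max rates for clustered nodes. Katz, Diab and Batenkov [14] showed that Prony's method attains these rates when $n=2p$. Both results have constants that depend on $p$. Huang and Liu [13] obtained the optimal super-resolution scaling for ESPRIT. For separated nodes on the circle, optimal rates are known for ESPRIT [9] and, with constants independent of $p$, for Gradient-MUSIC [11]. Order detection for the matrix pencil method is analysed in [18]. Separating true from spurious poles by their stability is a long-standing practice; see [7, 8]. We know of no earlier proof that the pseudosample vote works. Nor do we know of a comparison with $\omega_j$ for arbitrary configurations with constants independent of $p$.

Three ideas are borrowed. Averaging over one rank-one perturbation at a time comes from the theory of random operators [19, 1]. Regularizing a matrix by Gaussian noise is the principle of smoothed analysis [17]. Using a holomorphic function as the weight in an $L^2$ extension theorem is standard in complex geometry; see e.g. [6]. The last device is what removes the dependence on $p$.

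Section 1 gives bounds for the poles of a pseudosample and for their condensed density. Section 2 compares these bounds with $\omega_j$ and shows that an identifiable measure produces one isolated pole per node. Section 3 treats the $\mathsf P$-transform. Section 4 states the procedure and proves the main result, and Section 5 gives examples.

## 1. Distribution of the generalized eigenvalues of a pseudosample

From now on the data are fixed and satisfy (1). A pseudosample is
$$b_k=a_k+\sqrt n\,\varepsilon\,g_k,\qquad 0\le k<n,$$
where the $g_k$ are independent standard complex Gaussian variables. All probabilities refer to the $g_k$. We write $S_n$ for the interpolating measure of $b$, and $Nh_n$ for the intensity of its nodes. Thus $h_n$ is the condensed density.

The letter $C$ denotes absolute constants, $D(z,r)$ is a closed disc, and $\|W\|$ is the maximum modulus of a polynomial $W$ on the unit circle. Recall that $|W(x)|\le\max(1,|x|)^{\deg W}\|W\|$. Suppose that $\deg W\le n$, $W(z)=0$ and $|z|\le1+2/n$. The maximum principle on $D(z,1/n)$ then gives
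$$\Big|\frac{W(x)}{x-z}\Big|\le\frac{C\|W\|}{|x-z|+1/n},\qquad |x|\le1+1/n.\tag{2}$$

The bounds of this section are expressed through the condition numbers
$$\kappa_j=\min\{\|W\|:\ \deg W<m,\ W(\xi_i)=0,\ W'(\xi_i)=\delta_{ij}\ \text{for all }i\},$$
and through the radii
$$\rho_j=\lambda_j\,\varepsilon\kappa_j/|c_j| .$$

The random variables we meet have heavy tails, so we use the weak $L^2$ norm
$$\|X\|_*=\sup_{P(\mathcal A)>0}P(\mathcal A)^{-1/2}E[|X|1_{\mathcal A}].$$
It satisfies $P(|X|\ge t)\le\|X\|_*^2/t^2$, and it dominates the $L^1$ and $L^{4/3}$ norms up to a constant. Conversely, if $P(|X|>t)\le K^2/t^2$ for all $t$, then $\|X\|_*\le2K$.

A *grid* is the set of roots $\eta_1,\dots,\eta_n$ of $x^n=\tau$, where $|\tau|=1$. Fourier inversion gives
$$b_l=s_l+\sum_{k=1}^n\gamma_k\eta_k^l,\qquad \gamma_k=\frac1n\sum_{l<n}(b_l-s_l)\eta_k^{-l}.$$
The $\gamma_k$ are independent complex Gaussian variables of variance $\varepsilon^2$. By (1), their means $\mu_k$ satisfy $|\mu_k|\le\varepsilon$.

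If the grid is numbered by increasing angular distance from a point $z$, then $|z-\eta_k|\ge(k-1)/n$. We call the grid *adapted* to $z$ if $\tau=-(z/|z|)^n$, any $\tau$ being allowed for $z=0$. The $k$-th angular distance is then at least $k\pi/(2n)$, so that
$$|z-\eta_k|\ge k/n.\tag{3}$$

A polynomial in $\gamma$ is *multi-affine* if it has degree at most one in each variable. We write $\partial_k=\partial/\partial\gamma_k$.

**Lemma 1.** *(a) If $G\not\equiv0$ is multi-affine, then $\|\gamma_k\partial_kG/G\|_*\le C$ and $\|\gamma_k^2\partial_kG/G\|_*\le C\varepsilon$.*

*(b) Let $X$ be a quotient of two multi-affine polynomials, and let $y_k\ge0$ be constants. If almost surely*
$$|X|\le\sum_ky_k|\gamma_k|\,|\partial_kX|^{1/2},$$
*then $\|X\|_*\le C\varepsilon(\sum_ky_k)^2$.*

*Proof.* (a) By scaling we may take $\varepsilon=1$. Given the other variables, $\partial_kG/G$ is either $0$ or $1/(\gamma_k-\gamma^*)$ for some $\gamma^*$. Splitting according to $l-1\le|\gamma_k|<l$, we get
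$$P\big((1+|\gamma_k|)^2>t|\gamma_k-\gamma^*|\big)\le t^{-2}\sum_{l\ge1}(l+1)^4e^{-(l-2)_+^2}\le Ct^{-2}.$$

(b) We may assume $X\not\equiv0$. Part (a), applied to the numerator and to the denominator, shows that $Y_k=|\gamma_k^2\partial_kX/X|$ satisfies $\|Y_k\|_*\le C\varepsilon$. The hypothesis reads $|X|^{1/2}\le\sum y_kY_k^{1/2}$. By the Cauchy–Schwarz inequality $|X|\le(\sum y_k)\sum y_kY_k$, and it remains to take norms. $\square$

The next lemma extracts an approximate square root of a polynomial. It uses Ohsawa's extension theorem [16] for a point of the plane (see also [12, Theorem 2.2 and Corollary 3.13]):

*If $\varphi$ is subharmonic in $\mathbb C$ and $\varphi(0)=0$, there is an entire function $q$ with $q(0)=1$ and $\int|q|^2e^{-\varphi}(1+|x|^2)^{-2}\,dA\le C$, where $C$ is absolute.*

**Lemma 2.** *Let $|z|\le1+2/n$. Let $V$ be a polynomial of degree at most $2M$ such that $V(z)=1$ and, for one choice of sign,*
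$$|V(x)|\le K(|x-z|+1/n)^{\pm1},\qquad|x|\le1+1/n.$$
*Then there is a polynomial $w$ of degree at most $M+(n-m)/2$ such that $w(z)=1$, $w$ vanishes at all multiple zeros of $V$, and for every grid*
$$\Big(\sum_k|w(\eta_k)|\,(|\eta_k-z|+1/n)^{\mp1/2}\Big)^2\le CK\lambda(z).$$

*Proof.* Put $h=1+\lfloor(n-m)/6\rfloor$ and $d=1/h+(1-|z|)_+$. Then $1/n\le d\le2$ and $(nd)^3\le C\lambda(z)$.

Apply the extension theorem to $\varphi(x)=\log|V(z+dx)|$. After a change of variable we obtain an entire function $q$ with $q(z)=1$ and
$$\int\frac{|q(x)|^2}{|V(x)|}\,\frac{dA}{(1+|x-z|^2/d^2)^2}\le Cd^2.$$
Local convergence of the integral forces $q$ to vanish at the multiple zeros of $V$. Convergence at infinity gives $\int|q|^2(1+|x|)^{-2M-4}dA<\infty$, so $q$ is a polynomial of degree at most $M$.

Put $t_k=1+|\eta_k-z|/d$. The discs $D(\eta_k,1/n)$ are disjoint. The mean value inequality for $|q|^2$ on them yields
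$$\sum_k|q(\eta_k)|^2(|\eta_k-z|+1/n)^{\mp1}t_k^{-4}\le CK(nd)^2.\tag{4}$$

Now let
$$u(x)=\sum_{i<h}(x\bar z)^i\Big/\sum_{i<h}|z|^{2i}.$$
Both $\sum_{i<h}|z|^i$ and $\sum_{i<h}|z|^{2i}$ are comparable to $1/d$. For $|x|=1$ the numerator is also at most $C/|x-z|$. Hence $|u(\eta_k)|\le C/t_k$, while $u(z)=1$.

The polynomial $w=qu^3$ has the required degree and zeros. Since $\sum t_k^{-2}\le2nd$, the estimate follows from (4) by the Cauchy–Schwarz inequality. $\square$

For $\alpha\in(\mathbb C\setminus0)^n$ and $\beta\in(\mathbb C\setminus0)^p$ consider the bilinear form
$$B(u,v)=\sum_k\alpha_k\gamma_ku(\eta_k)v(\eta_k)+\sum_j\beta_ju(\xi_j)v(\xi_j),\tag{5}$$
and put $H=\det[B(x^i,x^l)]_{i,l<N}$. Each term of (5) has rank one, so $H$ is multi-affine in $(\gamma,\beta)$. The $n-1$ distinct entries of this Hankel matrix form a nondegenerate Gaussian vector. In particular $H\ne0$ almost surely. Define
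$$X_j=\frac{H|_{\beta_j=0}}{H}=1-\frac{\beta_j}{H}\frac{\partial H}{\partial\beta_j}.$$
When $\alpha_k=z-\eta_k$, the matrix does not depend on the choice of grid. If moreover $\beta_j=c_j(z-\xi_j)$ for all $j$, then $H=Q(z)$.

**Lemma 3.** *If $\alpha_k=z-\eta_k$, then for every $\beta$*
$$\|X_j\|_*\le C\rho_j\frac{|c_j|}{|\beta_j|}\,(1+n|z-\xi_j|).$$

*Proof.* Let $W$ attain $\kappa_j$. By (2), Lemma 2 applies at the point $\xi_j$ to $V=W/(x-\xi_j)$, with the lower sign, $K=C\kappa_j$ and $2M=m-2$. It gives a polynomial $w$ of degree less than $N$ with $w(\xi_i)=\delta_{ij}$.

Let $u$ be the polynomial of degree less than $N$ such that $B(u,v)=v(\xi_j)$ whenever $\deg v<N$. The formulas for the derivative of a determinant and of an inverse matrix give
$$X_j=1-\beta_ju(\xi_j),\qquad\partial_kX_j=\beta_j\alpha_ku(\eta_k)^2.$$
The choice $v=w$ gives $X_j=\sum_k\alpha_k\gamma_ku(\eta_k)w(\eta_k)$. Hence $X=\beta_jX_j$ satisfies the hypothesis of Lemma 1(b) with $y_k=|\alpha_k|^{1/2}|w(\eta_k)|$. Finally,
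$$|\alpha_k|\le(1+n|z-\xi_j|)(|\eta_k-\xi_j|+1/n),$$
so Lemma 2 gives $(\sum y_k)^2\le C\kappa_j\lambda_j(1+n|z-\xi_j|)$. $\square$

**Theorem 1.** *For every $j$ and $0<r\le1/n$, the probability that $D(\xi_j,r)$ contains no pole is at most $C(\rho_j/r)^2$.*

*Proof.* Take $\alpha_k=z-\eta_k$ and $\beta_i=c_i(z-\xi_i)$. Then $X_j(z)$ is a polynomial in $z$ divided by $Q(z)$. If $Q$ has no zero in $D(\xi_j,r)$, then $X_j$ is holomorphic there and $X_j(\xi_j)=1$. The mean of $|X_j|$ on the boundary circle is then at least $1$. By Lemma 3 and the triangle inequality, this mean has norm $\|\cdot\|_*$ at most $C\rho_j/r$. $\square$

*Remark.* For $e=0$ and $\varepsilon=\sigma/\sqrt n$, the vector $b$ follows the Gaussian model of [2]. The Cramér–Rao standard deviation of $\xi_j$ from $m$ such moments is $\sigma\min\|W\|_2/|c_j|$. The minimum is over the polynomials that define $\kappa_j$, and $\|W\|_2$ is the Euclidean norm of the coefficients. As $\|W\|\le\sqrt n\|W\|_2$, the radius $\rho_j$ is at most $\lambda_j$ times this bound.

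We now turn to upper bounds on the number of poles.

**Lemma 4.** *Let $\alpha_k=z-\eta_k$, and let $\beta(z)$ be holomorphic with nonvanishing components. Then $E\log|H|^2$ is smooth and subharmonic in $z$, and*
$$\big(\partial_z\bar\partial_zE\log|H|^2\big)^{1/2}\le Cn+\sum_j\Big|\frac{\beta_j'}{\beta_j}\Big|\,\|X_j\|_*.$$

*Proof.* Fix a point $z$ and a grid adapted to it. Regard $F=E\log|H|^2$ as a function of the free variables $(\alpha,\beta)$. It is plurisubharmonic. It is also smooth, because it is the integral of $\log|\det|^2$ against a nondegenerate Gaussian density that depends smoothly on $(\alpha,\beta)$. Its Levi form
$$\mathcal L(t,t')=\partial_\zeta\bar\partial_\zeta F\big((\alpha_ke^{\zeta t_k})_k,(\beta_je^{\zeta t'_j})_j\big)\Big|_{\zeta=0}$$
is positive semidefinite, so $\mathcal L^{1/2}$ is a seminorm. We must bound it at $t_k=1/(z-\eta_k)$, $t_j'=\beta_j'/\beta_j$.

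*Grid directions.* Take any $t$, and $t'=0$. Put $T(\gamma)=\sum_kt_k\gamma_k\partial_kH/H$. The derivative $\partial_\zeta F$ equals $E\,T((e^{\zeta t_k}\gamma_k)_k)$. By the argument of Lemma 1(a), $T$ is integrable against Gaussian densities of any variance. We may therefore apply $\bar\partial_\zeta$ to the density of $(e^{\zeta t_k}\gamma_k)_k$. This gives
$$\mathcal L(t,0)=E\Big[T\sum_k\bar t_kZ_k\Big],\qquad Z_k=\varepsilon^{-2}(\gamma_k-\mu_k)\bar\gamma_k-1.$$
The $Z_k$ are independent and centered, with bounded fourth moments. Lemma 1(a) and Hölder's inequality with exponents $4/3$ and $4$ yield
$$\mathcal L(t,0)\le C\|t\|_1\|t\|_2.$$

Now split our particular $t$ into the blocks $2^i\le k<2^{i+1}$. By (3), the $i$-th block has $\ell^1$ norm at most $n$ and $\ell^2$ norm at most $n2^{-i/2}$. Thus
$$\mathcal L(t,0)^{1/2}\le Cn\sum_{i\ge0}2^{-i/4}\le Cn.$$

*Node directions.* Let $t=0$ and let $t'$ be the $j$-th unit vector. Write $H=H^0+\beta_jH^1$. If $H^1\equiv0$, the Levi form vanishes in this direction. Otherwise put $\beta^*=-H^0/H^1$.

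The law of $\beta^*$ is $\pi^{-1}\partial_{\beta_j}\bar\partial_{\beta_j}F$. It therefore has a continuous density $\phi$, and $\mathcal L(0,t')=\pi|\beta_j|^2\phi(\beta_j)$. Since $X_j=\beta^*/(\beta^*-\beta_j)$, for small $s$ we have
$$P(|\beta^*-\beta_j|<s)\le P\Big(|X_j|\ge\frac{|\beta_j|-s}{s}\Big)\le\frac{s^2\|X_j\|_*^2}{(|\beta_j|-s)^2}.$$
Letting $s\to0$ gives $\mathcal L(0,t')\le\|X_j\|_*^2$. The triangle inequality for $\mathcal L^{1/2}$ completes the proof. $\square$

**Theorem 2.** *For every $z\in\mathbb C$ that is not a node,*
$$Nh_n(z)\le C\Big(n+\sum_j\psi_j(z)\Big)^2,\qquad\psi_j(z)=\frac{\rho_j}{|z-\xi_j|}\Big(n+\frac1{|z-\xi_j|}\Big).$$

*Proof.* As in [4], $Nh_n=\pi^{-1}\partial\bar\partial\,E\log|Q|^2$. Apply Lemmas 4 and 3 with $\beta_j=c_j(z-\xi_j)$. $\square$

Theorems 1 and 2 require no relation between $\varepsilon$ and $S$.

## 2. Identifiability of $S$

**Definition.** *The measure $S$ is $\theta$-identifiable if $\Theta(\lambda_1\omega_1,\dots,\lambda_p\omega_p)\le\theta$.*

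The definition refers to no algorithm. Every $S$ satisfies it when $\varepsilon$ is small, because the eigenvalues of the $p\times p$ Hankel pencil depend continuously on the first $2p$ moments.

Put
$$d_j=\min\Big(\frac1n,\min_{i\ne j}|\xi_i-\xi_j|\Big),\qquad d(z)=\min\Big(\frac1n,\min_i|z-\xi_i|\Big).$$
If $\xi_j$ is a node nearest to $x$, then $|x-\xi_i|\ge|\xi_i-\xi_j|/2$. So, for any nonnegative vector $r$,
$$r_j\le\Theta(r)\,d_j,\qquad\sum_{i\ne j}\frac{r_i}{|x-\xi_i|}\le2\Theta(r).\tag{6}$$

The next theorem shows that the condition numbers bound the true uncertainty from below at finite $\varepsilon$, and not only to first order.

**Theorem 3.** *If $\Theta(\omega)<1/20$, then $\varepsilon\kappa_j/|c_j|\le12\,\omega_j$ for all $j$. In particular, if $S$ is $\theta$-identifiable with $\theta<1/20$, then $\rho_j\le12\lambda_j\omega_j$ and $\Theta(\rho)\le12\theta$.*

*Proof.* Let $t$ be the largest number in $(0,1]$ for which the radii $r_i=t\varepsilon\kappa_i/(6|c_i|)$ satisfy $\Theta(r)\le1/10$. We shall prove that $\omega_j\ge r_j/2$ for every $j$. Then $t<1$ would give $\Theta(\omega)\ge1/20$. So $t=1$, which is the first assertion. The second follows because $\lambda_j\ge1$.

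Fix $j$ and put $P_0=\prod_i(x-\xi_i)$. We work in the space of polynomials of degree less than $m$, with the norm $\|\cdot\|$. Let $W_i$ attain $\kappa_i$. The distance of $W_j$ from the multiples of $P_0^2$ is $\kappa_j$. By the Hahn–Banach theorem there is a functional $\Lambda$ of norm $t\varepsilon/6$ that vanishes on these multiples and has $\Lambda(W_j)=t\varepsilon\kappa_j/6$. It has the form
$$\Lambda(W)=\sum_i\big(u_iW(\xi_i)-c_iv_iW'(\xi_i)\big).$$
Testing it on $W_i$ gives $|v_i|\le r_i$, with equality for $i=j$.

Define
$$G(x)=\sum_i\frac{v_i}{x-\xi_i},\qquad P_1=P_0\,(1-G).$$
Then $P_1$ is a monic polynomial of degree $p$, and $P_1(\xi_i)=-v_iP_0'(\xi_i)$. Consequently
$$\int P_1U\,dS=\Lambda(P_0U)\qquad\text{whenever }\deg U<m-p.\tag{7}$$

The discs $D(\xi_i,4r_i)$ are disjoint and have diameter less than $1/n$. Outside their interiors, (6) gives $|G|\le1/4+1/5<1/2$. Hence $P_1$ has exactly one zero in each disc, and $|P_0|\le2|P_1|$ outside the interiors. Using the maximum principle in the discs that meet the unit circle, we obtain
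$$\|P_0U\|\le2(1+1/n)^n\|P_1U\|\le6\|P_1U\|.$$

By (7), the functional $W\mapsto\int W\,dS$ therefore has norm at most $\varepsilon$ on the multiples of $P_1$. Extend it from that subspace to a functional $\Lambda_1$ of norm at most $\varepsilon$. The difference $\int\cdot\,dS-\Lambda_1$ vanishes on the multiples of $P_1$. So it is integration against a measure $S'$ carried by the $p$ simple zeros of $P_1$. Its moments satisfy $|s_k-s'_k|=|\Lambda_1(x^k)|\le\varepsilon$ for $k<m$.

Finally $P_1(\xi_j)\ne0$, and $|G(x)|\ge2-1/5$ for $0<|x-\xi_j|\le r_j/2$. Thus $S'$ has no atom in $D(\xi_j,r_j/2)$, and $\omega_j\ge r_j/2$. $\square$

We can now show that identifiability produces the separate peaks envisaged in [2]. Each peak is made by one pole, and no other place attracts a pole.

**Theorem 4.** *Assume that $\Theta(\rho)\le1$.*

*(i) For $0<r\le d_j/4$, the disc $D(\xi_j,r)$ contains exactly one pole, except with probability at most $C(\rho_j/r+r^2/d_j^2)$.*

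*(ii) If $|z-\xi_i|\ge2\rho_i$ for all $i$ and $r\le d(z)/2$, then $D(z,r)$ contains a pole with probability at most $Cr^2/d(z)^2$.*

*Proof.* (ii) For $x\in D(z,r)$ we have $|x-\xi_i|\ge\rho_i$ and $d(x)\ge d(z)/2$. By (6), $\sum_i\psi_i(x)\le6/d(x)$. Now integrate the bound of Theorem 2 over the disc.

(i) Let $\Phi(x,\beta)=E\log|H|^2$, where $\alpha_k=x-\eta_k$, $\beta_j=\beta$, and $\beta_i=c_i(x-\xi_i)$ for $i\ne j$. On $D(\xi_j,2r)$, (6) gives $\sum_{i\ne j}\psi_i\le6/d_j$. For fixed $\beta$, Lemmas 4 and 3 therefore give
$$0\le\partial_x\bar\partial_x\Phi\le Cd_j^{-2}\qquad\text{on }D(\xi_j,2r).\tag{8}$$

Next, $\beta\,\partial_\beta(\Phi-\log|\beta|^2)=-EX_j$. By Lemma 3 this has modulus at most $C\rho_j|c_j|/|\beta|$. Put $\beta_0=|c_j|r$ and integrate along a path in the annulus $\beta_0\le|\beta|\le2\beta_0$. For $r\le|x-\xi_j|\le2r$ we get
$$E\log|Q(x)|^2=\Phi(x,c_j(x-\xi_j))=\Phi(x,\beta_0)+\log\frac{|x-\xi_j|^2}{r^2}+O(\rho_j/r).\tag{9}$$

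Let $\nu$ be the number of poles in $D(\xi_j,r)$. By Jensen's formula, the mean of $\log|Q|^2$ on the circle of radius $2r$ about $\xi_j$ exceeds its mean on the circle of radius $r$ by at least $\nu\log4$. By (8), the corresponding difference for $\Phi(\cdot,\beta_0)$ is at most $Cr^2/d_j^2$. Hence (9) gives
$$E\nu\le1+C(\rho_j/r+r^2/d_j^2).$$
Finally $P(\nu\ne1)\le E|\nu-1|=E\nu-1+2P(\nu=0)$, and Theorem 1 implies $P(\nu=0)\le C\rho_j/r$. $\square$

## 3. The $\mathsf P$-transform

The $\mathsf P$-transform, before discretization on a lattice, is the average of the measures $S_n$ over $R$ independent pseudosamples. We control it through the Cauchy transforms
$$f(z)=\int\frac{dS(x)}{z-x},\qquad f_n(z)=\int\frac{dS_n(x)}{z-x}.$$
The second one is the Padé approximant of the pseudosample. For $z$ not a node, the condition number of $f(z)$ is
$$\kappa(z)=\min\Big\{\|W\|:\ \deg W<m,\ W(x)-\frac1{z-x}\text{ has a multiple zero at each node}\Big\}.$$

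**Theorem 5.** *If $|z|\le1+2/n$ and $z$ is not a node, then*
$$\|f_n(z)-f(z)\|_*\le C\varepsilon\lambda(z)(n+\kappa(z)).$$
*Let $D\subset D(0,1+2/n)$ be a disc of radius $r$ with no node on its boundary. Then*
$$\|S_n(D)-S(D)\|_*\le C\,\mathcal E(D),\qquad\mathcal E(D)=\varepsilon r\sup_{\partial D}\lambda\cdot(n+\kappa).$$
*The same bound holds for the $\mathsf P$-transform, for every $R$, and for $|E\,S_n(D)-S(D)|$.*

*Proof.* Take a grid adapted to $z$. In (5) choose $\alpha_k=1/(z-\eta_k)$ and $\beta_j=c_j/(z-\xi_j)$. Put $u=Q/Q(z)$ and
$$X=f(z)+\sum_k\frac{\gamma_k}{z-\eta_k}-f_n(z).$$
If $\deg v\le N$, then $(v(z)-u(x)v(x))/(z-x)$ is a polynomial of degree less than $n$. It has the same integral against $S_n$ and against $S+\sum\gamma_k\delta_{\eta_k}$. Since $u$ vanishes on the support of $S_n$, this means that
$$B(u,v)=v(z)X.\tag{10}$$

We draw three consequences from (10).

First, the basis $u,(z-x),(z-x)x,\dots,(z-x)x^{N-1}$ has determinant $\pm1$ with respect to the monomials. In this basis the matrix of $B$ is block diagonal, with blocks $X$ and $zU_0-U_1$. Hence
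$$X=\det[B(x^i,x^l)]_{i,l\le N}\big/Q(z)$$
is a quotient of multi-affine polynomials.

Second, $X=B(u,u)$ and $(\partial_ku)(z)=0$. Hence $\partial_kX=\alpha_ku(\eta_k)^2$.

Third, let $W$ attain $\kappa(z)$. Apply Lemma 2 to $V=1-(z-x)W$, with the upper sign, $K=C(n+\kappa(z))$ and $2M=m$. The resulting $w$ has degree at most $N$, vanishes at all nodes, and has $w(z)=1$. So (10) gives $X=\sum_k\alpha_k\gamma_ku(\eta_k)w(\eta_k)$.

Lemma 1(b) now applies with $y_k=|\alpha_k|^{1/2}|w(\eta_k)|$. By (3), $|\alpha_k|\le2/(|\eta_k-z|+1/n)$. Therefore $\|X\|_*\le C\varepsilon\lambda(z)(n+\kappa(z))$.

It remains to bound
$$\sum_k\frac{\gamma_k}{z-\eta_k}=\frac{\sum_{l<n}(b_l-s_l)z^{n-1-l}}{z^n-\tau}.$$
Here $|z^n-\tau|=1+|z|^n$. By (1), this Gaussian variable has a mean of modulus at most $n\varepsilon$. Its standard deviation is also at most $n\varepsilon$. This proves the first assertion.

Almost surely no pole lies on $\partial D$, and then $S_n(D)-S(D)=\frac1{2\pi i}\oint_{\partial D}(f_n-f)\,dz$. The other assertions follow from the triangle inequality. $\square$

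## 4. Estimation procedure

Let $C$ be the constant of Theorem 4. Fix absolute constants $A\ge4$ and $K\ge2$ with $C/A^2\le1/100$ and $C/K\le1/100$. The procedure is as follows.

1. Draw $R\ge2$ independent pseudosamples and compute their poles and weights. These $NR$ poles are the *candidates*.
2. For each candidate $z$, let $r(z)$ be the least radius such that $D(z,r(z))$ contains a pole of at least $3R/4$ of the pseudosamples.
3. Discard the candidates with $r(z)>1/(An)$.
4. Scan the others in order of increasing $r(z)$. Accept $z$ if $|z-z'|>3AK\,r(z)$ for every $z'$ accepted before.
5. For each accepted $z$, take in every pseudosample the weight of the pole nearest to $z$. Estimate the weight at $z$ by the medians of the real and imaginary parts of these numbers.

The main differences from [2] are that the added noise is larger and that the clusters are centered at computed poles, so that no lattice is needed.

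Put $\theta_0=1/(20A^2K^2)$ and $D_j=D(\xi_j,d_j/A)$.

**Theorem 6.** *Assume (1) and $\Theta(\rho)\le\theta_0$. With probability at least $1-Cne^{-R/25}$, the procedure accepts exactly $p$ points. They can be numbered so that, for all $j$,*
$$|\hat\xi_j-\xi_j|\le C\rho_j,\qquad|\hat c_j-c_j|\le C\,\mathcal E(D_j).$$
*In particular this holds if $S$ is $(\theta_0/12)$-identifiable, and then $|\hat\xi_j-\xi_j|\le C\lambda_j\omega_j$.*

*Proof.* By (6), $\rho_j\le\theta_0d_j$. Call a pseudosample *good for $j$* if it has exactly one pole in $D_j$, this pole lies in $D(\xi_j,K\rho_j)$, and its weight is within $C_1\mathcal E(D_j)$ of $c_j$. Use Theorem 4(i) with the radii $K\rho_j$ and $d_j/A$, and Theorem 5 with the disc $D_j$. For a suitable absolute $C_1$, they show that a pseudosample is good for $j$ with probability at least $0.95$.

Consider two events.

- (E1) For every $j$, at least $4R/5$ pseudosamples are good for $j$.
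- (E2) Every candidate $z$ with $|z-\xi_i|\ge2\rho_i$ for all $i$ satisfies $r(z)>d(z)/A$.

By Hoeffding's inequality, (E1) fails with probability at most $pe^{-R/25}$. For (E2), condition on the pseudosample that produced $z$. By Theorem 4(ii), each of the other $R-1$ has a pole in $D(z,d(z)/A)$ with probability at most $1/100$. A failure requires at least half of them to have one. So (E2) fails with probability at most $NRe^{-(R-1)/3}$. From now on assume (E1) and (E2).

Say that a candidate that survives step 3 *belongs to $j$* if
$$|z-\xi_j|\le\max(K\rho_j,A\,r(z)).$$
Every survivor belongs to some $j$. Indeed, either it lies within $2\rho_i$ of some $\xi_i$, or (E2) gives $d(z)<Ar(z)\le1/n$. In the latter case $d(z)$ is its distance from the nodes.

Take a pseudosample that is good for $j$, and its pole $z$ in $D(\xi_j,K\rho_j)$. By (E1), $r(z)\le2K\rho_j\le1/(An)$. So $z$ survives and belongs to $j$. Let $z_j$ be the first candidate of the scan that belongs to $j$. Then
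$$r(z_j)\le2K\rho_j,\qquad|z_j-\xi_j|\le2AK\rho_j.\tag{11}$$
For $i\ne j$, the choice of $\theta_0$ gives
$$|z_i-z_j|\ge\tfrac12|\xi_i-\xi_j|>6AK^2\rho_j\ge3AK\,r(z_j).$$
Thus $z_1,\dots,z_p$ are distinct, and none of them excludes another.

Let $z$ be any other survivor, and let it belong to $j$. It is scanned after $z_j$, so $r(z_j)\le r(z)$. We claim that $z_j$ excludes it.

If $r(z)\ge\rho_j$, then (11) gives $|z-z_j|\le3AK\,r(z)$.

If $r(z)<\rho_j$, both discs $D(z,r(z))$ and $D(z_j,r(z_j))$ lie in $D_j$. At least $R/2$ pseudosamples have a pole in each of them. By (E1), one of these pseudosamples has only one pole in $D_j$. Hence the two discs meet, and $|z-z_j|\le2r(z)$. This proves the claim.

By induction along the scan, the accepted points are exactly $z_1,\dots,z_p$, and (11) bounds their errors.

In a pseudosample that is good for $j$, the pole in $D_j$ is within $3AK\rho_j$ of $z_j$. Every other pole is farther than $d_j/A-2AK\rho_j>3AK\rho_j$. So more than half of the weights used in step 5 are within $C_1\mathcal E(D_j)$ of $c_j$, which bounds the error of the medians. The last assertion follows from Theorem 3. $\square$

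## 5. Examples

**The added noise is necessary.** Let $S=\delta_1$, and choose $N$ distinct points $\zeta_i\in[7/8,9/10]$. Let $a_k$ be the value at $1$ of the Lagrange interpolant of $x^k$ at these points. The remainder formula gives
$$|a_k-s_k|\le\binom kN8^{-N}\le2^{-N},\qquad k<n.$$
But $a$ is the moment vector of a measure with nonzero weights at all the $\zeta_i$. So errors of size $2^{-n/2}$ can keep every Padé pole of the data at distance at least $1/10$ from the node. By Theorem 1, a pseudosample of the same data, with $\varepsilon=2^{-N}$, has a pole exponentially close to it with high probability.

**A number of nodes proportional to $n$.** Let $n=6q$, $m=4q$ and $0<\phi\le1$. Take as nodes the $p=n/3$ roots of $(x^q-1)(x^q-e^{i\phi})$, with $|c_j|\ge1$. They form $q$ doublets of angular width $\phi/q$, and $\lambda_j\le27$. The polynomial
$$W(x)=\frac{(x^q-1)^2(x^q-e^{i\phi})^2}{q^2(1-e^{i\phi})^2(x-1)}$$
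is admissible for the node $1$. By symmetry, $\kappa_j\le C/(n\phi^2)$ for every $j$, and so
$$\Theta(\rho)\le C\varepsilon\phi^{-2}(\phi^{-1}+\log n).$$
Theorem 6 therefore applies when $\varepsilon\le C^{-1}\phi^2\min(\phi,1/\log n)$. The vote then finds $p$ and locates all $n/3$ nodes within $C\varepsilon/(n\phi^2)$.

**Clusters with $p$ fixed.** Let $|\xi_j|=1$, $|c_j|\ge1$, $n\ge8p$ and $N\le m\le N+1$. Suppose that the nodes form clusters of at most $\ell$ points. Suppose also that distances within a cluster are at least $\Delta$, where $\Delta\le1/n$, and that distinct clusters are at least $1/n$ apart.

We use products of binomials, in the manner of [15]. Put $h=\lfloor(m-1)/(2p)\rfloor$. For $z\ne\xi_i$, let $k$ be the largest integer in $[1,h]$ with $k|z-\xi_i|\le1$, or $k=1$ if there is none. The binomial expansion gives $|z^k-\xi_i^k|\ge\frac18\min(1,h|z-\xi_i|)$. Hence
$$\chi_{i,z}(x)=\frac{x^k-\xi_i^k}{z^k-\xi_i^k}\qquad\text{satisfies}\qquad\|\chi_{i,z}\|\le16\max\Big(1,\frac1{h|z-\xi_i|}\Big).$$
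The polynomials
$$\frac{x^h-\xi_j^h}{h\xi_j^{h-1}}\prod_{i\ne j}\chi_{i,\xi_j}^2\qquad\text{and}\qquad\frac{1-\prod_i\chi_{i,z}^2}{z-x}$$
are admissible for $\kappa_j$ and $\kappa(z)$ respectively. Using (2) for the second one, we obtain
$$\rho_j\le C_p\frac\varepsilon n(n\Delta)^{2-2\ell},\qquad\Theta(\rho)+\mathcal E(D_j)\le C_p\,\varepsilon(n\Delta)^{1-2\ell},$$
where $C_p$ depends only on $p$. These are the min-max rates and the noise range of [5]. By Theorem 6, the vote attains them without knowing $p$, $\ell$ or $\Delta$.
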